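# Approximation Thresholds for the Heterogeneous Delivery Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Heterogeneous Delivery Problem (HDP) of Mathew, Smith and Waslander, a truck on a directed street network launches a unit-capacity quadrotor that must serve $n$ points. They proved that finding an optimal solution is NP-hard. We show that approximation within $2^{n^a}$ is NP-hard for every fixed $a$, even on a planar street grid. We then determine how approximability depends on the costs. Suppose that carrying the quadrotor between two stops costs at most $\rho$ times as much as driving without it. Suppose also that, in either direction, it costs at most $\lambda$ times as much as any delivery flight between those stops. Put $\sigma=\min\{\rho,\lambda\}$ and $\kappa=\lambda/\sigma$. For fixed $\rho,\lambda\ge1$, the best polynomial-time ratio is $\Theta(\sigma\log 2\kappa)$ unless P = NP. When $\rho$ and $\lambda$ are part of the input, we achieve $O(\sigma\log^2\min\{n,2\kappa\})$ in polynomial time. For efficiently computable $\rho(n)\le n^{1-\delta}$, ratio $\rho\log^{2-\varepsilon}n$ is impossible unless NP has quasi-polynomial Las Vegas algorithms. Our algorithms allow asymmetric costs. They let the truck return to an earlier stop, which is unnecessary if flight costs are symmetric.

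**Note to Practitioners**—The results identify which features of a truck-quadrotor team limit route planning. A penalty for carrying the quadrotor worsens the attainable guarantee roughly in proportion to its size. Cheap flight worsens it only logarithmically. These are worst-case statements. The algorithms have large running times and have not been implemented.

**Index Terms**—Hardness of approximation, generalized traveling salesman problem, truck-and-drone routing.

## I. INTRODUCTION

A quadrotor that carries one parcel over a short range can serve a large area if a truck resupplies it. Mathew, Smith and Waslander [1] modeled the planning task for such a team as the HDP. Their main theorem, [1, Theorem III.1], is that the HDP is NP-hard. They solve it heuristically through the Generalized Traveling Salesman Problem (GTSP).

NP-hardness leaves open how close to optimal an efficient planner can get. The answer depends on a feature that ordinary touring problems lack. The truck may travel more cheaply while the quadrotor is airborne, but each parcel provides only one such opportunity. We show that this feature multiplies the difficulty of choosing the stops, and we give algorithms that match or nearly match the resulting bounds.

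### A. Contributions

The parameters $\rho,\lambda,\sigma,\kappa$ are defined formally in Section II. Our results for polynomial-time algorithms are as follows.

| Instances | Ratio excluded | Assumption | Ratio achieved |
|---|---|---|---|
| Unrestricted | $2^{n^a}$, any fixed $a$ | P ≠ NP | — |
| $\rho=\rho(n)\le n^{1-\delta}$ | $\rho\log^{2-\varepsilon}n$ | NP ⊄ ZQP | $O(\rho\log^2 n)$ |
| Fixed $\rho,\lambda$ | $\Omega(\sigma\log2\kappa)$ | P ≠ NP | $O(\sigma\log 2\kappa)$ |

The lower bounds are Theorems III.1–III.3, and the upper bounds are Theorem IV.1. The constants in the last row are absolute, but the degree of the running time depends on $\kappa$. We also obtain ratio $O(\sigma\log^2 2\kappa)$ with a degree independent of all parameters. All results hold for both objectives of [1], total cost and completion time.

The main algorithmic step is an approximation for the asymmetric GTSP whose ratio depends only on how the distances within a vertex set compare with the cost of entering it.

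### B. Related Work

Othman et al. [2] proved NP-hardness of a variant with a prescribed truck route. Agatz, Bouman and Schmidt [3] studied a model in which the truck may also deliver, and obtained a guarantee linear in the speed ratio.

The strongest earlier lower bounds for the HDP that we know are inherited from Group Steiner Tree, by making flights free and the two truck costs equal. They are $\Omega(\log n)$ if P ≠ NP [4], and $\log^{2-\varepsilon}n$ if NP ⊄ ZQP [5]. Stronger hypotheses give $\Omega(\log^2n/\log\log n)$ [6]. This approach cannot go much further. Building on Hajiaghayi and Yun [7], Belgi and Nutov [8] gave polynomial-time $O(\log^2 n)$-approximations for Group Steiner Tree and for the asymmetric metric GTSP with $n$ groups.

Our $O(\sigma\log^2n)$ bound follows directly from [8] after a short reduction. The bounds independent of $n$ need a new argument. It uses the asymmetric TSP algorithm of Traub and Vygen [9], which improves that of Svensson, Tarnawski and Végh [10]. One of these bounds also uses the orienteering algorithm of [8].

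Several other ingredients are standard: greedy covering by walks [11], discarding alternate scales, time expansion of a graph, and the equivalence of spanning closed trails and Hamiltonian cycles at maximum degree three. Theorem III.3 starts from Trevisan's bound for Set Cover [12].

*Organization:* Section II states the model and Section III proves the lower bounds. Section IV gives the algorithm, and Section V supplies its main subroutine.

### C. Definitions and Nomenclature

Logarithms written $\log$ are binary, $n\ge2$, and numerical data are rational. ZQP is the class of problems with quasi-polynomial Las Vegas algorithms. For a function $p$ and a set $R$, we write $p(R)=\sum_{d\in R}p_d$.

A *route* is a sequence of vertices, possibly with repetitions. A *directed metric* is a nonnegative function $c$ that satisfies the triangle inequality and has $c(u,u)=0$. A GTSP instance consists of a directed metric on a root and disjoint vertex sets $S_d$. A *tour* is a closed route through the root and exactly one vertex of each set.

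## II. THE HETEROGENEOUS DELIVERY PROBLEM (HDP)

Let $W$ be the set of street vertices, including the warehouse $w_0$, and let $D$ be the set of $n$ delivery points. Each $d\in D$ can be reached from a nonempty set $W_d\subseteq W$, with nonnegative flight costs $c_q(u,d)$ and $c_q(d,u)$ for $u\in W_d$. Directed metrics $c_t$ and $c_{tq}$ on $W$ give the cost of driving without and with the quadrotor. The team has two kinds of moves.

- A *docked move* from $u$ to $v$ costs $c_{tq}(u,v)$.
- In a *sortie* $e=(u,d,v)$, where $u,v\in W_d$, the quadrotor serves $d$ while the truck drives from $u$ to $v$. Its flight cost is $\varphi(e)=c_q(u,d)+c_q(d,v)$, and its cost is $q(e)=\varphi(e)+c_t(u,v)$. It is a *round trip* if $u=v$.

**Problem II.1 (HDP).** A *schedule* is a sequence of consecutive moves from $w_0$ to $w_0$ with exactly one sortie for each delivery point. Find a schedule of minimum cost, denoted OPT.

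**Definition II.2.** For $\rho,\lambda\ge1$, an instance is *$(\rho,\lambda)$-bounded* if $c_{tq}\le\rho\,c_t$ and every sortie $e=(u,d,v)$ satisfies
$$\max\{c_{tq}(u,v),c_{tq}(v,u)\}\le\lambda\,\varphi(e).$$
One of the two parameters may be $\infty$, in which case its condition is dropped. We put $\sigma=\min\{\rho,\lambda\}$ and $\kappa=\lambda/\sigma$.

**Remark II.3 (Variants).** The minimum-time objective of [1] has $q(e)=\max\{\varphi(e),c_t(u,v)\}$. Our proofs use only that $q(e)$ lies between this maximum and the sum, so they cover both objectives.

The GTSP formulation in [1] lets the truck revisit a street vertex, whereas [1, Problem II.1] does not. Our lower bounds hold under either rule: the cheap schedules we construct have no revisits, and our converse arguments apply to all schedules. Remark IV.3 treats the upper bounds. If flights at $w_0$ are forbidden, add two street vertices at its location, one for departure and one for return.

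## III. PROOF OF HARDNESS OF APPROXIMATION

### A. Unrestricted Costs

**Theorem III.1.** *For every fixed integer $a\ge1$, it is NP-hard to approximate the HDP within $2^{n^a}$. This holds even if $W\subset\mathbb Z^2$, both truck costs are multiples of Manhattan distance, and flights have Euclidean cost and a common range.*

*Proof.* Hamiltonicity is NP-complete for finite induced subgraphs of the square grid with maximum degree three [13]. Take such a graph with $m\ge3$ vertices. Let $W$ be its vertex set, with any vertex as $w_0$.

Place a delivery point at the midpoint of every edge, and at $v+(1/4,0)$ for every vertex $v$. Give the quadrotor range $1/2$. A midpoint can then be reached only from the ends of its edge, and $v+(1/4,0)$ only from $v$. Let $c_t$ be Manhattan distance, and let $c_{tq}=Mc_t$ with $M=3m\,2^{n^a}+1$. This number has polynomially many bits.

Given a Hamiltonian cycle, traverse its edges by sorties through their midpoints, and serve all other points by round trips. Driving costs $m$ and flying costs at most $3m/2+m/2$. Thus $\mathrm{OPT}\le3m$.

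Conversely, a schedule of cost less than $M$ has no docked move between distinct vertices. The truck therefore moves only along grid edges, using each at most once, and it visits every vertex. In this closed trail every degree is positive, even and at most three. The trail is a Hamiltonian cycle. ∎

### B. A Growing Cost Ratio

In Group Steiner Tree we are given an undirected graph with edge costs, a root $r$ and $k$ vertex groups. We seek a cheapest tree that contains $r$ and meets every group. For each fixed $\varepsilon>0$, there is no polynomial-time $O(\log^{2-\varepsilon}k)$-approximation unless NP ⊆ ZQP [5]. The problem contains Set Cover, so ratio $\frac12\ln k$ is NP-hard [4].

Simply raising $c_{tq}$ need not amplify this hardness, because deliveries themselves let the truck move at the lower rate. We prevent this by placing copies of an instance in series.

**Theorem III.2.** *Fix $\varepsilon,\delta\in(0,1)$ and a polynomial-time computable function with $1\le\rho(n)\le n^{1-\delta}$. On $(\rho(n),n\rho(n))$-bounded instances, the HDP has no polynomial-time approximation with ratio*

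1. *$\rho(n)\log^{2-\varepsilon}n$, unless NP ⊆ ZQP;*
2. *$\gamma\rho(n)\log n$, unless P = NP, where $\gamma>0$ depends only on $\delta$.*

*Proof.* Take a Group Steiner Tree instance with shortest-path metric $\operatorname{dist}$ and optimum $\mathrm{opt}>0$. By trying powers of two, we may assume a number $L$ with $\mathrm{opt}\le L\le2\,\mathrm{opt}$ is known. Put $\ell(x,y)=\lfloor k\operatorname{dist}(x,y)/L\rfloor+1$.

Form an acyclic graph with nodes $(x,i)$, $0\le i\le3k$, and arcs $(x,i)\to(y,i+\ell(x,y))$. Keep the nodes reachable from $(r,0)$ and order them by reachability. Node $(x,i)$ belongs to the groups that contain $x$. This order has two properties.

- One chain meets every group. Indeed, doubling and shortcutting an optimal tree gives a route from $r$ with $k$ steps and length at most $2L$. Its $\ell$-length is at most $3k$.
- Every chain lies on a path that projects to a route from $r$ of length at most $3L$. Hence $g$ chains meeting all groups yield a tree of cost at most $6g\,\mathrm{opt}$.

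Set $n=(3k)^{\lceil1/\delta\rceil}$, $\rho=\rho(n)$ and $t=\lceil\rho\rceil$, so that $tk+1\le n$. Let $W$ consist of $t$ copies of the order, with all of copy $h$ below all of copy $h+1$. Let $w_0$ be the least element. Put $c_t(u,v)=0$ if $u\preceq v$ and $c_t(u,v)=1$ otherwise. By transitivity this is a directed metric. Let $c_{tq}=\rho c_t$.

For each copy and each group, create a delivery point reachable from the nodes of that group in that copy. Add one *relay* point reachable from all of $W$. Bring the total to $n$ with points reachable only from $w_0$. Every flight edge costs $1/(2n)$, so the instance is $(\rho,n\rho)$-bounded.

The team can follow the covering chain in each copy at no driving cost, making round trips, and then return by the relay sortie. Thus $\mathrm{OPT}\le2$.

Now consider any schedule, of cost $C$. Call a move from $u$ to $v$ a *descent* if $u\not\preceq v$. Let $b_0$ count the docked descents. For $h\ge1$, let $b_h$ count the descents that are sorties to group points of copy $h$. Then
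$$C\ge\rho b_0+\sum_{h=1}^t b_h .$$

The docked descents and the relay sortie divide the schedule into at most $b_0+2$ parts. Within a part the copy index never decreases, since every other sortie stays inside one copy. The positions in copy $h$ are therefore consecutive within each part. They split into at most $b_0+2+b_h$ chains in total, and these chains meet every group.

Choose $h\ge1$ to minimize $b_h$. Since $t\ge\rho$, this gives at most $C/\rho+2$ chains. An $A$-approximation for the HDP thus yields a $12(A/\rho+1)$-approximation for Group Steiner Tree. Since $\log n=\lceil1/\delta\rceil\log 3k$, both claims follow. ∎

### C. Fixed Cost Ratios

Trevisan [12] showed that there is a constant $c_0$ with the following property. For every sufficiently large constant $\Delta$, Set Cover with sets of size at most $\Delta$ has no polynomial-time approximation with ratio
$$g(\Delta)=\ln\Delta-c_0\ln\ln\Delta$$
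unless P = NP.

**Theorem III.3.** *There is an absolute constant $\gamma>0$ such that, for all fixed finite $\rho,\lambda\ge1$, the $(\rho,\lambda)$-bounded HDP has no polynomial-time $\gamma\sigma\log2\kappa$-approximation unless P = NP. For large $\kappa$, the excluded ratio can be taken to be $\sigma(\ln\kappa-O(\ln\ln\kappa))$. Both statements hold with symmetric costs.*

*Proof.* Take a Set Cover instance on a universe $X$ with sets of size at most $\Delta$. Add all nonempty subsets of its sets, so that some optimal cover is a partition. By trying all values, assume its size $k$ is known. Let $t=\lceil3\lambda\rceil$. If $k<t$, solve the instance by enumeration.

For every collection of at most $t$ pairwise disjoint sets, create a *cluster* with a new street vertex for each set in the collection. The warehouse forms its own cluster. For distinct $u,v$, put $c_{tq}(u,v)=\sigma$. Put $c_t(u,v)=1$ within a cluster and $c_t(u,v)=\sigma$ between clusters. Both are metrics.

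Each element of $X$ becomes a delivery point reachable from the vertices whose sets contain it. Add $k$ relay points reachable from all street vertices. Every flight edge costs $1/(2\kappa)$. The instance has polynomial size and is $(\sigma,\lambda)$-bounded, hence $(\rho,\lambda)$-bounded.

Distribute an optimal partition among $\lceil k/t\rceil$ clusters. Use relay sorties within clusters, docked moves between clusters, and round trips for all remaining points. There are at most $k/t+2\le3k/t$ docked moves, costing at most $k/\kappa$ in total. The other driving costs at most $k$. Since $|X|\le\Delta k$,
$$\mathrm{OPT}\le k\bigl(1+(\Delta+2)/\kappa\bigr).$$

Conversely, suppose a schedule of cost $C$ visits $k'$ vertices other than $w_0$. Their sets cover $X$, and the schedule has at least $k'$ moves between distinct vertices. Two vertices whose sets share an element lie in different clusters. So each of these moves costs at least $\sigma$, except for at most $k$ relay sorties. Hence $k'\le k+C/\sigma$.

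It follows that an HDP approximation with ratio
$$\frac{\sigma\,(g(\Delta)-1)}{1+(\Delta+2)/\kappa}$$
would give ratio $g(\Delta)$ for Set Cover. For $\kappa$ above a suitable absolute constant, take $\Delta=\lfloor\kappa/\ln\kappa\rfloor$. The expression is then $\sigma(\ln\kappa-O(\ln\ln\kappa))$. For smaller $\kappa$, take a large absolute constant $\Delta$ with $g(\Delta)\ge2$. The expression is then at least $\sigma/(\Delta+3)$. ∎

## IV. SOLUTION APPROACH FOR THE HDP

**Theorem IV.1.** *For $(\rho,\lambda)$-bounded instances of encoding length $N$, there are deterministic algorithms with*

1. *ratio $O(\sigma\log2\kappa)$ and running time $N^{O(\kappa^4)}$, for finite $\kappa$;*
2. *ratio $O(\sigma\log^2\min\{n,2\kappa\})$ and running time $N^{O(1)}$.*

*All hidden constants are absolute.*

The instances in Theorem III.2 have $\kappa=n$. So the ratio in part 1 cannot be achieved with the running time in part 2, unless NP ⊆ ZQP.

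### A. Reduction to the GTSP

Like [1], we create one vertex set for each delivery point. We discount docked travel to obtain the triangle inequality.

Let $S_d$ be the set of sorties serving $d$. Add a root $o$, treated as a sortie from $w_0$ to $w_0$ with $q(o)=0$. If $e\ne e'$, where $e$ ends at $v$ and $e'$ starts at $u'$, put
$$c(e,e')=c_{tq}(v,u')/\sigma+q(e').$$
Let $Z$ be the length of an optimal tour, and put $\tau=3\kappa$.

**Lemma IV.2.** *The function $c$ is a directed metric, $Z\le\mathrm{OPT}$, and a tour of length $L$ yields a schedule of cost at most $\sigma L$. If $\kappa$ is finite, then*
$$c(e,e')\le\tau\max\{q(e),q(e')\}\qquad\text{for all }e,e'\in S_d. \tag{1}$$

*Proof.* Every sortie $e=(u,d,v)$ satisfies
$$c_{tq}(u,v)\le\sigma q(e), \tag{2}$$
whether $\sigma=\rho$ or $\sigma=\lambda$. Applying (2) to the middle vertex of a triple, together with the triangle inequality for $c_{tq}$, gives the triangle inequality for $c$.

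The sorties of a schedule, taken in order, form a tour no longer than the cost of the schedule. Conversely, joining the sorties of a tour by docked moves multiplies its length by at most $\sigma$.

Finally, for $e=(u,d,v)$ and $e'=(u',d,v')$, apply Definition II.2 to the sortie $(u',d,v)$. This gives $c_{tq}(v,u')\le\lambda(q(e)+q(e'))$, which implies (1). ∎

Belgi and Nutov [8, Corollary 9] approximate the shortest closed directed route through a root and $n$ groups within $O(\log^2n)$, in deterministic polynomial time. Lemma IV.2 therefore gives ratio $O(\sigma\log^2n)$. It remains to approximate $Z$ in terms of $\tau$ alone, for finite $\tau$.

**Remark IV.3.** Suppose $c_q$ is symmetric. Replace each sortie by a docked move and a round trip from its cheaper end. By (2), a tour of length $L$ then gives a schedule of cost at most $2\sigma L$. Make all round trips from a vertex on the first visit to it, and shortcut later visits. Thus, for symmetric flight costs, Theorem IV.1 also holds when revisits are forbidden.

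### B. Penalties for Delivery Points

From now on, vertices are those of the GTSP instance. Entering a vertex $v$ costs at least $q(v)$, so
$$\sum_{v\text{ on an optimal tour}}q(v)\le Z. \tag{3}$$
Let $f_d$ minimize $q$ on $S_d$. By (1),
$$c(v,f_d)\le\tau q(v)\quad\text{and}\quad c(f_d,v)\le\tau q(v)\qquad(v\in S_d). \tag{4}$$

We use two known results.

- *Splitting off* [14], [15]. Let $(a,v)$ be an arc of an Eulerian multidigraph. There is an arc $(v,b)$ such that replacing these two arcs by $(a,b)$ preserves the arc-connectivity between all pairs of vertices other than $v$.
- *Asymmetric TSP* [9]. Suppose a directed metric carries a nonnegative circulation of cost $C$ that sends at least one unit into every nonempty proper vertex subset. Then a closed route through all vertices, of length at most $23C$, can be found in polynomial time.

**Lemma IV.4.** *In polynomial time one can compute penalties $p_d\ge0$ with $p(D)\le92\tau Z$ and the following property. For any $R\subseteq D$, one can find in polynomial time a closed route through $o$ and all $f_d$, $d\in R$, of length at most $46Z+p(R)$.*

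*Proof.* Minimize $\sum_{u,v}c(u,v)x_{uv}+\sum_vq(v)z_v$ over nonnegative circulations $x$ and vectors $z\ge0$, subject to
$$z(S_d)=1,\qquad \sum_{u\notin U,\ v\in U}x_{uv}\ge z(U\cap S_d)$$
for all $d$ and all vertex sets $U\not\ni o$. The constraints can be separated by minimum cuts. An optimal tour is feasible, so by (3) the minimum is at most $2Z$. For an optimal $(x,z)$, put
$$p_d=46\tau\sum_{v\in S_d}q(v)z_v .$$
Then $p(D)\le92\tau Z$.

Given $R$, add $z_v$ units to both $(v,f_d)$ and $(f_d,v)$, for each $d\in R$ and $v\in S_d$. By (4), the resulting circulation costs at most $2Z+p(R)/23$. If $U$ contains such an $f_d$ but not $o$, the flow into $U$ is at least $z(U\cap S_d)+z(S_d\setminus U)=1$.

For the analysis, scale this circulation to an Eulerian multidigraph. Split off all vertices other than $o$ and the chosen $f_d$, and scale back. The cost does not increase, and each $f_d$ still has connectivity at least one from $o$. Flow into a set equals flow out of it, so the hypothesis of [9] holds on the remaining vertices. ∎

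### C. The Greedy Algorithm

A *piece* is a closed route with one marked vertex, either $o$ or some $f_d$. Its *price* is its length, plus $p_d$ if the mark is $f_d$. A point $d$ is *uncovered* if no piece chosen so far meets $S_d$. Let $Y$ be the total penalty of the uncovered points. The *gain* of a new piece is the amount by which it reduces $Y$.

We search for pieces using the following subroutine.

**Search with loss $\beta$.** The input is a digraph with nonnegative lengths, two endpoints, a budget $B$ and an integer $s$. Some nodes carry weighted labels, and the *reward* of a node set is the total weight of its distinct labels. Consider all routes between the endpoints of length at most $B$. If one exists, the search returns one whose reward is at least $1/\beta$ times that of any $s$ or fewer nodes on any such route.

Enumerating ordered tuples and joining them by shortest paths gives $\beta=1$, in time polynomial with degree $O(s)$. The reward is monotone and submodular, so [8, Theorem 3(i)] gives $\beta=O(\log s)$ in deterministic polynomial time.

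Set
$$K=\lceil6\tau^2\rceil,\qquad H=\beta K,\qquad\Gamma=16H,\qquad s=2H\Gamma .$$
With enumeration we take $\beta=1$, so $s=O(\tau^4)$. With [8], since $s=32\beta^2K^2$, a sufficiently large integer $\beta=O(\log\tau)$ is valid.

Scale the lengths to integers. We run the algorithm with $\hat Z=0$ and with each power of two up to $2(n+1)\max c$. We abandon any run that finds no piece of positive gain when it needs one, and keep the best result. One run has $Z\le\hat Z\le2Z$, and we analyze that run.

> **Algorithm 1**
> 1. Compute the penalties of Lemma IV.4.
> 2. While $Y>2\hat Z$, choose a piece by Lemma IV.5.
> 3. Let $R$ consist of the uncovered points and all $d$ for which $f_d$ marks a chosen piece. Compute the route of Lemma IV.4 for $R$.
> 4. Splice each piece into this route at its mark, and shortcut the result to a tour.

**Lemma IV.5.** *If $Y>2\hat Z$, a piece with positive gain and*
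$$\text{price}/\text{gain}\le576\,\beta\hat Z/Y$$
*can be found with polynomially many searches and polynomial additional work.*

The lemma is proved in Section V.

*Proof of Theorem IV.1.* If $Z=0$, all penalties vanish and Algorithm 1 returns a tour of length zero. Suppose $Z>0$.

Each iteration covers a new point, so there are at most $n$ iterations. An iteration that reduces $Y$ to $Y'$ has price at most $576\beta\hat Z\,(Y-Y')/Y$. Bound this fraction by $\ln(Y/Y')$ in every iteration but the last, and by 1 in the last. Initially $Y\le92\tau Z$, and before the last iteration $Y>2Z$. The total price is therefore at most $576\beta\hat Z(1+\ln46\tau)$.

By Lemma IV.4, the final tour has length at most
$$46Z+2\hat Z+576\beta\hat Z(1+\ln46\tau)=O(\beta\log\tau)\,Z .$$
Lemma IV.2 and the two choices of $\beta$ give ratios $O(\sigma\log2\kappa)$ and $O(\sigma\log^22\kappa)$ in the stated times. For part 2, also run the algorithm of Section IV-A and keep the better schedule. ∎

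## V. FINDING A PIECE OF LOW PRICE

A dynamic program cannot remember every set it has visited, so it may count one penalty many times. We forbid repetitions only inside small blocks. We then cut the computed route into pieces, in each of which a penalty is counted at most three times. Penalties may have many different magnitudes, so blocks of different magnitudes are nested.

Throughout this section $Y>2\hat Z$, which implies $Z>0$.

### A. Nested Sequences

A vertex $v\in S_d$ is *useful* if $d$ is uncovered, $p_d>0$ and $q(v)\le p_d$. Its *weight* is $p_d$. Its *class* is the integer $j$ with $\Gamma^j\le p_d<\Gamma^{j+1}$. At most $n$ classes occur.

Consider a sequence of useful vertices, whose terms we call *entries*. An *$h$-block of class $j$* is a set of class-$j$ entries, from distinct sets $S_d$, with total weight in $[h\Gamma^{j+1},2h\Gamma^{j+1})$. Its *span* is the interval from its first entry to its last. An $H$-block has at most $s$ entries.

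A sequence is *$h$-nested* if it is partitioned into $h$-blocks so that, within the span of any block, every entry outside that block has strictly lower class.

**Lemma V.1.** *An optimal tour, read from $o$, contains one of the following:*

1. *at most $s$ useful vertices of total weight at least $Y/16$;*
2. *an $H$-nested subsequence of weight at least $Y/8$.*

*Proof.* By (3), the uncovered points whose tour vertices are not useful have total penalty at most $Z<Y/2$. Among the useful vertices of the tour, keep either the even classes or the odd classes, whichever weigh more. Their weight $A$ is at least $Y/4$.

For each class $j$, the kept entries of higher class divide the sequence into gaps. Scan the class-$j$ entries of each gap, closing a block whenever its weight reaches $H\Gamma^{j+1}$. Each gap leaves a remainder of weight below $H\Gamma^{j+1}$. After doing this for all classes, delete the remainders. The result is $H$-nested.

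Suppose $j$ is not the highest class, and $m_j\ge1$ entries have higher class. The remainders of class $j$ weigh at most $2m_jH\Gamma^{j+1}$. Charge $2H\Gamma^{j+1}$ to each of those $m_j$ entries. All kept classes have the same parity, so an entry of class $i$ is charged at most
$$2H\sum_{j\le i-2}\Gamma^{j+1}\le4H\Gamma^{i-1}=\Gamma^i/4 .$$
These remainders therefore weigh at most $A/4$ in total.

The highest class has a single remainder, with at most $s$ entries. If it weighs at least $A/4$, case 1 holds. Otherwise the blocks weigh at least $A/2$, and case 2 holds. ∎

### B. The Dynamic Program

Give every block of class $j$ the *credit* $K\Gamma^{j+1}$, whether it is an $H$-block or a $K$-block. Put $\theta=32\beta\hat Z/Y$. Since $Y\le92\tau Z$,
$$\theta\ge1/(3\tau). \tag{5}$$
The *$(u,v)$-value* of a nested sequence is $\theta$ times its total credit, minus the length of the route from $u$ through the sequence to $v$.

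**Lemma V.2.** *With polynomially many searches and polynomial additional work, one can find a $K$-nested sequence with at most $n$ entries whose $(o,o)$-value is at least that of every $H$-nested sequence with at most $n$ entries.*

*Proof.* Process the occurring classes in increasing order, and write $j^-$ for the class preceding $j$. For all vertices $u,v$ and all $0\le t\le n$, we store a $K$-nested sequence $P_j(u,v,t)$ with at most $t$ entries, all of class at most $j$. Its $(u,v)$-value $\Phi_j(u,v,t)$ will be at least that of every $H$-nested sequence under the same two restrictions. Below the lowest class, and when $t=0$, we store the empty sequence.

*One block of class $j$.* Build an acyclic graph with source $(u,0)$ and sink $(v,t+1)$. Its inner nodes are $(a,i)$, for useful $a$ of class $j$ and $1\le i\le t$. If $a\in S_d$, the inner node $(a,i)$ carries label $d$, of weight $p_d$.

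For $i<i'$, give the arc $(a,i)\to(b,i')$ the value $\Phi_{j^-}(a,b,i'-i-1)$. Give it length $M(i'-i)$ minus this value, with $M$ large enough to make all lengths nonnegative. Every source–sink path then has length $M(t+1)$ minus its total value.

Call a budget *successful* if the search returns a path of reward at least $K\Gamma^{j+1}$. Suppose some path has inner nodes forming an $H$-block, and let $B^*$ be the least length of such a path. Every budget $B\ge B^*$ is successful, since $H=\beta K$ and the block has at most $s$ entries.

The lengths have a common denominator of polynomial bit length, so we may scale them to integers. Run a binary search that maintains an unsuccessful lower budget, initially $-1$, and a successful upper budget, initially the sum of all lengths. The lower budget always stays below $B^*$, so the search ends at a successful budget of at most $B^*$. If the initial upper budget fails, no $H$-block path exists and we record nothing.

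Expand the returned path using the sequences stored for its arcs. Select inner nodes with distinct labels until their weight first reaches $K\Gamma^{j+1}$, and delete the other inner nodes. Deletion does not lengthen the route. This gives a $K$-nested sequence $Q_j(u,v,t)$ with at most $t$ entries. Its value is at least the value of the path plus $\theta K\Gamma^{j+1}$.

Now take any $H$-nested sequence with at most $t$ entries, all of class at most $j$, and exactly one block of class $j$. The entries of this block and their positions define a path in the graph. No lower block has one of these entries in its span, so each gap is itself $H$-nested. By induction, the value of each gap is at most that of the corresponding arc. Hence $Q_j(u,v,t)$ has at least the value of the given sequence.

*Any number of blocks.* For increasing $t$, let $P_j(u,v,t)$ be the best of $P_{j^-}(u,v,t)$ and the available concatenations
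$$Q_j(u,a,t')\ P_j(a,v,t-t'),$$
over all vertices $a$ and $1\le t'\le t$. Each concatenation is $K$-nested. By the triangle inequality, its value is at least the sum of the two values.

An $H$-nested comparison sequence either has no block of class $j$, or can be divided just after the last entry $a$ of its first such block. In the latter case both parts are $H$-nested, and their $(u,a)$- and $(a,v)$-values add up to its $(u,v)$-value. This proves the invariant. Return $P_j(o,o,n)$ for the highest class $j$. ∎

### C. Cutting the Route

**Lemma V.3.** *From a $K$-nested sequence of positive $(o,o)$-value, one can find in polynomial time a piece with positive gain and price/gain at most $18\theta$.*

*Proof.* Let the sequence have $n_j$ blocks of class $j$, so that its total credit is $C=\sum_jn_jK\Gamma^{j+1}$. Closing it through $o$ gives a piece of price less than $\theta C$. Declare all blocks *live*.

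Process the classes in decreasing order. In stage $j$, call two live class-$j$ blocks of a piece *neighbors* if they are consecutive in the cyclic order of its live class-$j$ blocks. Repeat the following operation as long as possible.

> Find a piece with two live class-$j$ blocks that are not neighbors and that contain entries $u$ and $v$, one in each block, from the same set $S_d$. Divide the piece into the stretch from $u$ to $v$ and the stretch from $v$ to $u$. Close each stretch through $f_d$, and make $f_d$ its mark. The two blocks cease to be live.

Every cut up to and including stage $j$ is made at entries of class at least $j$, and their blocks cease to be live. By nesting, no such entry lies in the span of a live block of class at most $j$. Those spans stay intact, so the cyclic orders are well defined.

*Number of cuts.* The two blocks in an operation are not neighbors, so each new piece retains a live class-$j$ block. Each operation therefore increases by one the number of pieces containing such a block. If stage $j$ has $k_j$ operations, then $n_j-2k_j\ge k_j$. Thus $k_j\le n_j/3$, and at least $n_j/3$ blocks of class $j$ remain live.

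*Total price.* Since $u$ and $v$ are useful, (4) bounds each of the four new arcs by $\tau p_d$. The two new marks cost $2p_d$. One operation therefore raises the total price by at most $6\tau\Gamma^{j+1}$. By the choice of $K$ and (5), all operations together add at most
$$\sum_j\frac{n_j}{3}\,6\tau\Gamma^{j+1}=\frac{2\tau C}{K}\le\frac{C}{3\tau}\le\theta C .$$
The final pieces have total price at most $2\theta C$.

*Total gain.* At the end of stage $j$, the live class-$j$ blocks of one piece that meet a given $S_d$ are pairwise neighbors. There are thus at most three of them, each with one entry from $S_d$. Later stages cut at entries of lower class, and only distribute the class-$j$ entries among more pieces. So each final piece has at most three entries of live blocks from any one $S_d$.

A $K$-block weighs at least its credit, so the live blocks weigh at least $C/3$. The gains of the final pieces, each measured against the current uncovered set, therefore sum to at least $C/9$. Some piece has positive gain and price/gain at most $18\theta$. ∎

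*Proof of Lemma IV.5.* We try two methods and keep the better piece.

First, search from $o$ to $o$ with budget $\hat Z$, labeling each useful vertex by its delivery point. In case 1 of Lemma V.1, this gives a piece of price at most $\hat Z$ and gain at least $Y/(16\beta)$.

Second, apply Lemma V.2, followed by Lemma V.3 if the value is positive. An $H$-block has credit at least $1/(2\beta)$ times its weight. In case 2 of Lemma V.1, the subsequence therefore has value at least
$$\theta\,\frac{Y}{16\beta}-Z=2\hat Z-Z>0 .$$
We obtain a piece with price/gain at most $18\theta=576\beta\hat Z/Y$. ∎

## VI. CONCLUSIONS

The NP-hardness theorem of [1] extends to exponential approximation factors when costs are unrestricted. For fixed cost ratios, the best polynomial-time guarantee is $\Theta(\sigma\log2\kappa)$ unless P = NP, even with one-way streets. For efficiently computable $\rho(n)\le n^{1-\delta}$ and unrestricted $\lambda$, it lies between $\rho\log^{2-\varepsilon}n$ and $O(\rho\log^2n)$ unless NP ⊆ ZQP.

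We have not determined the leading constant for fixed ratios. Theorem III.2 uses asymmetric street costs, and we do not know whether it holds for symmetric ones.

## REFERENCES

[1] N. Mathew, S. L. Smith and S. L. Waslander, "Planning paths for package delivery in heterogeneous multirobot teams," *IEEE Trans. Autom. Sci. Eng.*, vol. 12, 2015.

[2] M. S. bin Othman, A. Shurbevski, Y. Karuno and H. Nagamochi, "Routing of carrier-vehicle systems with dedicated last-stretch delivery vehicle and fixed carrier route," *J. Inf. Process.*, vol. 25, pp. 655–666, 2017.

[3] N. Agatz, P. Bouman and M. Schmidt, "Optimization approaches for the traveling salesman problem with drone," *Transp. Sci.*, vol. 52, pp. 965–981, 2018.

[4] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," *STOC*, 2014.

[5] E. Halperin and R. Krauthgamer, "Polylogarithmic inapproximability," *STOC*, 2003.

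[6] F. Grandoni, B. Laekhanukit and S. Li, "$O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: A tight quasi-polynomial-time algorithm," arXiv:1811.03020.

[7] M. Hajiaghayi and C. Yun, "Tight approximation bounds for group Steiner tree and directed Steiner tree," arXiv:2612.22610, 2026.

[8] A. Belgi and Z. Nutov, "Group Steiner tree and directed submodular orienteering," arXiv:2612.31745, 2026.

[9] V. Traub and J. Vygen, "An improved approximation algorithm for ATSP," *STOC*, 2020; arXiv:1912.00670.

[10] O. Svensson, J. Tarnawski and L. A. Végh, "A constant-factor approximation algorithm for the asymmetric traveling salesman problem," *STOC*, 2018.

[11] C. Chekuri and M. Pál, "A recursive greedy algorithm for walks in directed graphs," *FOCS*, 2005.

[12] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," *STOC*, 2001.

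[13] C. H. Papadimitriou and U. V. Vazirani, "On two geometric problems related to the travelling salesman problem," *J. Algorithms*, vol. 5, 1984. See also E. D. Demaine and M. Rudoy, arXiv:1706.07900, Section 2.

[14] A. Frank, "On connectivity properties of Eulerian digraphs," *Ann. Discrete Math.*, vol. 41, 1989.

[15] B. Jackson, "Some remarks on arc-connectivity, vertex splitting, and orientation in graphs and digraphs," *J. Graph Theory*, vol. 12, 1988.
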